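\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{researchproblem}{Research Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ot}{\otimes}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathds{C}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}

\title{A Short Proof of the Length Bound for Quantum MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
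We give a short and self-contained proof of the following theorem of Huber and
Grassl: a quantum maximum distance separable (QMDS) code with local dimension
$D\geq2$ and distance $d\geq3$ has length $n\leq D^2+d-2$. The code need not
be a stabilizer code, and purity is not assumed, apart from the usual
convention for codes of dimension one. The proof consists of expanding one
square and counting one set of orthonormal vectors. It builds on two ideas of
Yu, Lai, and Oh, and requires no weight enumerators, entropy inequalities, or
derived codes.
\end{abstract}

\section{Introduction}
A quantum code protects a state from noise by storing it in such a way that no
small group of particles carries information about it. This limits how much
can be stored. By the \emph{quantum Singleton bound}~\cite{KL,CC,Rains}, a
code of distance $d$ on $n$ systems with $D$ levels each has dimension
\begin{equation}\label{eq:singleton}
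  K\leq D^{n-2(d-1)}\,.
\end{equation}
In the case of equality one speaks of a quantum maximum distance separable
(QMDS) code. Such codes are also extremal in entanglement theory, where they
include the absolutely maximally entangled states of an even number of
parties.

For fixed $D$ and $d\geq3$, a QMDS code cannot be arbitrarily long. The main
theorem of Huber and Grassl~\cite[Thm.~10]{HG} states that
\begin{equation}\label{eq:main}
  n\leq D^2+d-2\,.
\end{equation}
It extends bounds by Ketkar et al.\ for stabilizer codes~\cite{Ketkar} and by
Scott for absolutely maximally entangled states~\cite{Scott}. Its proof shows
by strong subadditivity that the code is pure, passes to two shorter codes,
and evaluates one of their weights.

A second route goes back to Yu, Lai, and Oh~\cite{YLO}, who noted
Eq.~\eqref{eq:main} in 2010 as a consequence of their Hamming--Singleton bound
for \emph{pure} codes. To cover all QMDS codes, it has to be combined with
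Rains' theorem that these codes are pure. That theorem has been proved with
weight enumerators~\cite{Rains} and with entropy
inequalities~\cite{HG,GHW,Sun}. This combination is the simplest earlier proof
that we know of.

In this article we derive Eq.~\eqref{eq:main} directly from the error
correction conditions, in two steps. First, Yu, Lai, and Oh prove
Eq.~\eqref{eq:singleton} from the non-negativity of a square~\cite[Eq.~(4)]{YLO},
on the tripartition used by Cerf and Cleve~\cite{CC}. We observe that for a
QMDS code this square vanishes, and that purity can be read off at once.
Second, for the Hamming bound at even distance they count errors that are
unrestricted on one fixed system. We leave $d-3$ systems unrestricted, and
then the count alone gives Eq.~\eqref{eq:main}. Thus the statements and the
two starting ideas are known. Our contribution is the shortcut, which removes
both the separate machinery for purity and the trace estimates behind the
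Hamming--Singleton bound.

Sections~\ref{sect:codes} and~\ref{sect:subspaces} contain the definitions.
The two steps of the proof are carried out in Sections~\ref{sect:qmds}
and~\ref{sect:length}, and Section~\ref{sect:conclusions} concludes.
Appendix~\ref{app:earlier} compares the argument with the earlier ones.

\section{Quantum error correcting codes}\label{sect:codes}
Let $D\geq2$ be an integer. Fix a basis $e_0=\one,e_1,\dots,e_{D^2-1}$ of the
operators on $\C^D$ with $\tr(e_a^\dag e_b)=D\delta_{ab}$, so that $e_a$ is
traceless for $a\neq0$. An \emph{error} is a tensor product of $n$ of these
operators. Any two errors satisfy $\tr(E^\dag F)=D^n\delta_{EF}$. We write
$\supp(E)$ for the set of systems on which the factor of $E$ differs from
$\one$, and $\wt(E)$ for the size of this set.

Let $\QQ\subseteq(\C^D)^{\ot n}$ be a subspace with orthonormal basis
$\ket{1_\QQ},\dots,\ket{K_\QQ}$ and projector $\Pi$. Put $\varrho=\Pi/K$, and
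denote its marginal on a set $T$ of systems by $\varrho_T$. The subspace is an
$(\!(n,K,d)\!)_D$ \emph{code} if
\begin{equation}\label{eq:KL}
  \bra{i_\QQ}G\ket{j_\QQ}=\delta_{ij}\tr(\varrho G)
\end{equation}
for all $i,j$ and every operator $G$ that acts on at most $d-1$
systems~\cite{KL}. The code is \emph{pure} if $\tr(\varrho E)=0$ for all
errors with $0<\wt(E)<d$. Expanding $G$ into errors, one sees that for a pure
code Eq.~\eqref{eq:KL} becomes
\begin{equation}\label{eq:pure}
  \bra{i_\QQ}G\ket{j_\QQ}=\delta_{ij}\tr(G)/D^n\,.
\end{equation}
For $K=1$, Eq.~\eqref{eq:KL} holds for every state and every $d$. As in
Refs.~\cite{Rains,HG}, purity is therefore part of the definition of a code of
dimension one.

\section{Highly entangled subspaces}\label{sect:subspaces}
A subspace is \emph{$r$-uniform} if each of its unit vectors has maximally
mixed marginals on all sets of $r$ systems. The following standard fact serves
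only to translate the final bound into this language.

\begin{observation}[cf.\ Refs.~\cite{GW,HG}]\label{obs:uniform}
An $r$-uniform subspace of $(\C^D)^{\ot n}$ of dimension $K$ is a pure
$(\!(n,K,r+1)\!)_D$ code.
\end{observation}
\begin{proof}
If $G$ acts on at most $r$ systems, then $\Pi\,(G-\tr(G)\one/D^n)\,\Pi$ has
expectation value zero in every vector. An operator on a complex Hilbert space
with this property vanishes, which gives Eq.~\eqref{eq:pure}.
\end{proof}

\section{Quantum MDS codes}\label{sect:qmds}
A \emph{QMDS code} is an $(\!(n,K,d)\!)_D$ code with $K=D^k$, where
$k=n-2d+2\geq0$. After two disjoint sets of $d-1$ systems are removed, the
remaining systems thus have total dimension exactly $K$. This is all that is
needed for purity.

\begin{lemma}[Rains~\cite{Rains}]\label{lem:pure}
For a QMDS code, $\tr(\varrho E)=0$ holds for every error $E$ with
$0<\wt(E)\leq n-d+1$. In particular, the code is pure.
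\end{lemma}
\begin{proof}
For $k=0$ we have $n-d+1=d-1$, and the claim holds by definition. Let
$k\geq1$, and partition the systems into sets $A,B,C$ with $|A|=|B|=d-1$ and
$|C|=k$.

Purify $\varrho$ to $K^{-1/2}\sum_i\ket{i_R}\ot\ket{i_\QQ}$. For $G$ acting on
$A$, the expectation value of $\ket{i_R}\bra{j_R}\ot G$ in this state is
$\delta_{ij}\tr(\varrho G)/K$ by Eq.~\eqref{eq:KL}. The marginal on $RA$ is
therefore $(\one_R/K)\ot\varrho_A$. By the Schmidt decomposition it has the
same non-zero eigenvalues as $\varrho_{BC}$, so
$\tr(\varrho_{BC}^2)=\tr(\varrho_A^2)/K$. Since $C$ has dimension $K$,
\begin{equation}\label{eq:square}
  0\leq\tr\Big[\Big(\varrho_{BC}-\varrho_B\ot\frac{\one_C}{K}\Big)^{2}\Big]
  =\tr(\varrho_{BC}^2)-\frac{\tr(\varrho_B^2)}{K}
  =\frac{\tr(\varrho_A^2)-\tr(\varrho_B^2)}{K}\,.
\end{equation}
The same inequality holds with $A$ and $B$ exchanged, so the right-hand side
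is zero. Hence $\varrho_{BC}=\varrho_B\ot\one_C/K$ for every such partition.

Given $E$, choose $A$ disjoint from $\supp(E)$, and choose $C$ to contain a
system of $\supp(E)$. Then $E=\one_A\ot E_B\ot E_C$ with $\tr(E_C)=0$, and
$\tr(\varrho E)=\tr(\varrho_BE_B)\tr(E_C)/K=0$.
\end{proof}

\section{The maximal length of QMDS codes}\label{sect:length}
It remains to count, in the manner of the quantum Hamming
bound~\cite{Gottesman}.

\begin{theorem}[Huber and Grassl~\cite{HG}]\label{thm:main}
Every $(\!(n,D^k,d)\!)_D$ QMDS code with $d\geq3$ satisfies
\begin{equation}
  n\leq D^2+d-2\,,\qquad\text{or equivalently}\qquad n+k\leq2(D^2-1)\,.
\end{equation}
\end{theorem}
\begin{proof}
Fix a set $S$ of $d-3$ systems, and let $m=n-d+3$ be the number of the others.
Let $\EE$ be the set of errors whose support contains at most one system
outside $S$. For $E,F\in\EE$, the product $E^\dag F$ acts on at most
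$(d-3)+2=d-1$ systems. By Lemma~\ref{lem:pure} we may apply
Eq.~\eqref{eq:pure} to it, and obtain
\begin{equation}
  \bra{i_\QQ}E^\dag F\ket{j_\QQ}=\delta_{ij}\,\delta_{EF}\,.
\end{equation}
The $K|\EE|$ vectors $E\ket{i_\QQ}$ are thus orthonormal, and so
\begin{equation}\label{eq:count}
  K\,D^{2(d-3)}\big(1+m(D^2-1)\big)\leq D^n\,.
\end{equation}
With $K=D^{n-2d+2}$ this reads $m(D^2-1)\leq D^4-1$, that is, $m\leq D^2+1$.
Both forms of the bound follow, as $n=m+d-3$ and $n+k=2(m-2)$.
\end{proof}

\begin{remark}
The bound is attained exactly when the vectors $E\ket{i_\QQ}$ form a basis of
$(\C^D)^{\ot n}$. This happens for the codes $(\!(5,2,3)\!)_2$ and
$(\!(6,1,4)\!)_2$, for example.
\end{remark}

Observation~\ref{obs:uniform} turns Theorem~\ref{thm:main} into a statement
about entanglement.

\begin{corollary}
If $r\geq2$ and $(\C^D)^{\ot n}$ contains an $r$-uniform subspace of dimension
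$D^{n-2r}$, then $n\leq D^2+r-1$.
\end{corollary}

The case $r=n/2$ is Scott's bound $n\leq2(D^2-1)$ for absolutely maximally
entangled states of an even number $n\geq4$ of parties~\cite{Scott}.

\section{Conclusions}\label{sect:conclusions}
The length bound for QMDS codes of distance at least three rests on two
elementary facts. Equality in the Singleton bound forces the square in
Eq.~\eqref{eq:square} to vanish, and the resulting orthogonal copies of the
code have to fit into the Hilbert space.

Our count proves Eq.~\eqref{eq:count} for every pure code with $d\geq3$.
Grishin and Zabokritskiy~\cite{GZ} have recently obtained it for impure codes
with $K>1$ as well, as one case of a much more general theorem with a long
proof by linear programming.

\begin{researchproblem}
Is there a comparably short proof of Eq.~\eqref{eq:count} for impure codes
with $K>1$ and $d\geq3$?
\end{researchproblem}

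\appendix
\section{Earlier proofs of the length bound}\label{app:earlier}
We record what the earlier arguments need and which parts have been removed.
None of the results below is used in our proof.

\paragraph{Purity.}
Rains~\cite[Thm.~2]{Rains} expresses a unitary weight in two ways through the
Shor--Laflamme weights and compares the binomial coefficients that appear.
Winter's proof in Ref.~\cite{HG}, see also Ref.~\cite{GHW}, uses an inequality
between average entropies that comes from repeated application of strong
subadditivity. Sun~\cite{Sun} determines the entropies of the subsystems from
the equality case of an entropic proof of the Singleton bound, which uses weak
monotonicity. Like these proofs, ours examines a case of equality. The only
inequality involved, however, is that the square of a Hermitian matrix has
non-negative trace. Yu, Lai, and Oh use the same square for the Singleton
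bound, but do not draw purity from it.

\paragraph{The bound in Ref.~\cite{HG}.}
Huber and Grassl first prove, with unitary weights, Rains' rule that a pure
$(\!(n,K,d)\!)_D$ code with $n,d\geq2$ yields a pure $(\!(n-1,DK,d-1)\!)_D$
code~\cite{RainsEnum}. They then expand the derived codes of distances two and
three in an operator basis. One weight of the latter turns out to be
$D^4-1-m(D^2-1)$, and must be non-negative. Our proof needs neither the rule
nor the expansions. It also explains this number: multiplied by $D^{n-4}$, it
is the codimension of the span of the vectors $E\ket{i_\QQ}$.

\paragraph{The bound in Ref.~\cite{YLO}.}
Eq.~\eqref{eq:count} is the case $e=\lfloor(d-1)/2\rfloor-1$ of Theorem~1 of
Yu, Lai, and Oh. They perform a Hamming count on part of the systems, with
different error sets for odd and even $d$. They then trace the remaining
systems out of the resulting projector, evaluate the trace of the square of
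this reduction as a sum over errors, and bound it by the Cauchy--Schwarz
inequality. With the larger error set $\EE$, the count is the whole argument,
and the parity of $d$ plays no role. For $d=3$ it is the ordinary Hamming
count, whose consequence $n\leq D^2+1$ also appears in Ref.~\cite{Aly}.

\end{document}
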